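# Subspace Clustering under Arbitrary Correlations and Angles: A Polylogarithmic Dimension Gap Suffices

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Xin et al. (2017) proposed DD-SSC for clustering problems in which the points are strongly correlated and the subspaces intersect. We prefix references to their supplementary file with an 'X'. Their weights (X.2) measure each point against the covariance of the currently selected points, and Figure X.1 shows the benefit as the intersection dimension grows. Theorem X.1, however, guarantees success only for *some* placement of points on a given arrangement. This leaves open whether any efficient method can be insensitive to both correlations and angles.

We show that such a method exists, and that its cost is governed by the intersection dimensions. For affine subspaces $\mathcal S_1,\dots,\mathcal S_K\subseteq\mathbb R^d$, define the *gap*

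$$g\triangleq\min_{k\ne l}\Big[\dim\operatorname{aff}(\mathcal S_k\cup\mathcal S_l)-\min(\dim\mathcal S_k,\dim\mathcal S_l)\Big].\tag{1}$$

Two $r$-dimensional linear subspaces that meet in dimension $t$ have gap $r-t$.

Suppose the clusters have comparable sizes and each follows an unknown log-concave law with arbitrary covariance. Once $g$ exceeds a fixed power of $\log(dK)$, we recover every subspace and every label exactly, using

$$(dK)^{O(\lceil\log K/\log g\rceil)}\tag{2}$$

points and arithmetic operations. No angle, affinity or condition number enters. The cost is always quasi-polynomial, and it is polynomial when $g\ge K^{\epsilon}$ for any fixed $\epsilon>0$. For example, it is polynomial for $d^{10}$ subspaces of dimension $d/2$ that pairwise share all but $d^{0.01}$ of their dimensions.

The underlying recovery theorem tolerates adversarial outliers. In that setting we prove a statistical query lower bound with the same exponent up to a constant factor.

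Our algorithm keeps the principle behind (X.2), but it is not the DD-SSC iteration. The guarantees are asymptotic, their logarithmic factors are not optimized, and they do not cover constant gaps.

## 2 COMPARISONS WITH EXISTING GUARANTEES

Guarantees for $\ell_1$-SSC require independent subspaces or conditions on angles and on the spread of the points (Elhamifar and Vidal, 2013; Soltanolkotabi and Candès, 2012). Exact $\ell_0$ minimization avoids these conditions but is intractable in general (Yang et al., 2016). The algebraic method of Vidal et al. (2005) uses polynomials of degree $K$, and faster algebraic methods assume a non-degenerate arrangement (Chandra et al., 2024). For Gaussian data on arbitrary linear subspaces, Anderson et al. (2024) obtain time $d^{O(1)}f(K)$, where their bound on $f$ is triply exponential.

A second line of work recovers one subspace holding a fraction $\alpha$ of the points. Hardt and Moitra (2013) need $\alpha>r/d$. Bhaskara et al. (2019) go below this threshold when the outliers are randomly perturbed. With arbitrary outliers, sum-of-squares methods take time $d^{\operatorname{poly}(1/\alpha)}$ for accurate recovery (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021).

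The closest result we know is that of Diakonikolas et al. (2023), who list-decode a Gaussian covariance in polynomial time with relative Frobenius error $\operatorname{poly}(1/\alpha)$. Such an error bound separates subspaces only if $g\ge\operatorname{poly}(K)$, so it gives nothing when $K\ge d$. Theorem 1 lowers the error to $\alpha^{-\epsilon}$ in polynomial time and to $\operatorname{polylog}(1/\alpha)$ in quasi-polynomial time, although our list of covariances is longer.

The analogous improvement for *means* is due to Hopkins and Li (2018), Kothari and Steinhardt (2017), and Diakonikolas et al. (2018). From the latter two works we borrow the use of Poincaré inequalities and of polynomial filters. Those methods are given a metric in which every cluster is concentrated. Here no such metric is known, and whitening the data can leave a cluster with variance of order $1/\alpha$ in unknown directions. Our main new step shows that whenever these directions spoil a polynomial filter, the derivatives of that polynomial reveal one of them.

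## 3 RECOVERY FROM CORRELATED AND OUTLYING DATA

Throughout, $d\ge3$. We count exact real arithmetic operations, comparisons, square roots and uniform random draws.

Fix a sufficiently large absolute constant $A$, and let $\psi\ge1$. We call a law $D$ with covariance $\Sigma$ *$\psi$-regular* if the following hold for all polynomials $f$ and vectors $v$:

- **(R1)** $\operatorname{Var}_Df\le\psi\,\mathbb E_D[\nabla f^\top\Sigma\nabla f]$.
- **(R2)** $(\mathbb E_Df^4)^{1/4}\le A^{\deg f}(\mathbb E_Df^2)^{1/2}$.
- **(R3)** If $\sigma_v^2\triangleq v^\top\Sigma v>0$, then $v^\top x$ has a density bounded by $1/\sigma_v$.

These conditions are affine invariant, so they place no restriction on $\Sigma$, which may be singular. Every Gaussian is 1-regular. Every log-concave law is $O(\log d)$-regular: (R1) is due to Klartag (2023), (R2) follows from Carbery and Wright (2001), and (R3) is in Lovász and Vempala (2007). The *hull* of $D$ is the affine hull of its support.

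### 3.1 Recovery of a Subspace among Outliers

For a set $T$ of data points, $\mathbb E_T$ denotes the average over $T$. The *whitened coordinates* of $T$ are affine coordinates on $\operatorname{aff}T$ in which $T$ has mean zero and covariance $I$.

Given $\alpha\in(0,1/2]$, put $\lambda\triangleq\log(e/\alpha)$. For an integer $1\le\ell\le\lambda$ and a sufficiently large absolute constant $C_0$, put

$$\rho\triangleq C_0\,\psi\,\lambda^{10}\alpha^{-2/\ell}.\tag{3}$$

**Theorem 1** *Let $n\ge(d/\alpha)^{C_0\ell}$. Suppose that a set $G$ of at least $\alpha n$ of the points $x_1,\dots,x_n\in\mathbb R^d$ is drawn independently from a $\psi$-regular law $D$ with hull $\mathcal S$. The other points are arbitrary and may depend on $G$. Given the points and $\alpha,\ell,\psi$, the algorithm of Section 4 uses $n^2(d/\alpha)^{O(\ell)}$ operations. With probability at least $1-\alpha^2/d$ it returns the following:*

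1. *At most $4/\alpha$ affine subspaces, one of which contains $\mathcal S$ and has dimension at most $\dim\mathcal S+\rho^2$.*
2. *A list of $(d/\alpha)^{O(\ell)}$ sets of points, one of which, $T$, has $\mathcal S\subseteq\operatorname{aff}T$ and $\|\Sigma-I\|_F\le\rho$. Here $\Sigma$ is the covariance of $D$ in the whitened coordinates of $T$.*

The second part also applies to noisy data, where $\Sigma$ has full rank. The proof is in Section 4.

### 3.2 Exact Clustering

**Theorem 2** *Suppose the data consist of $K\ge2$ clusters of at least $2\alpha n$ points each, drawn independently from $\psi$-regular laws with hulls $\mathcal S_1,\dots,\mathcal S_K$. Suppose their gap is at least a given number $g>(C_0\psi\lambda^{10})^4$. Let*

$$\ell=\lceil 8\log(1/\alpha)/\log g\rceil,\qquad n\ge3(d/\alpha)^{C_0\ell}.$$

*Then with probability at least $1-1/d$, all subspaces and all labels can be recovered exactly in $n^2(d/\alpha)^{O(\ell)}$ operations.*

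**Proof:** We have $\log g\ge8$, so $\ell\le\lambda$. Also $\alpha^{-4/\ell}\le\sqrt g$, so $\rho^2<g$.

Split the data into two halves at random. By Hoeffding's inequality, with probability at least $1-1/(2d)$ each cluster makes up at least a fraction $\alpha$ of each half. Apply Theorem 1 to the first half. Since $K\le1/(2\alpha)$, its first conclusion holds for all clusters at once except with probability $1/(2d)$.

The second half is independent of the returned subspaces. By (R3), a second-half point from cluster $k$ almost surely lies in a returned subspace $W$ if and only if $\mathcal S_k\subseteq W$. Points of the same cluster therefore lie in the same returned subspaces.

Now take $k\ne l$ with $\dim\mathcal S_k\le\dim\mathcal S_l$. Some returned $W\supseteq\mathcal S_k$ has dimension less than $\dim\mathcal S_k+g$, so by (1) it cannot contain $\mathcal S_l$. Grouping the second half by membership in the returned subspaces thus gives exactly its clusters.

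Almost surely the affine hulls of these groups are the $\mathcal S_k$, and each data point's own subspace is the smallest of them that contains it. ■

Solving a linear system within each recovered cluster then gives every point a subspace optimal representation, in the sense of Theorem X.1. If the first half also contains outliers, the same argument shows that the membership rule groups fresh inliers without error.

### 3.3 A Matching Lower Bound with Outliers

A statistical query algorithm sees the data law only through expectations of functions with values in $[-1,1]$, each answered within a tolerance $\tau$. We use the moment matching method of Diakonikolas et al. (2017). Diakonikolas et al. (2021) applied it to list-decodable regression, which corresponds to codimension one.

**Theorem 3** *Let $1\le g\le d/2$ and $s\ge1$ be integers, put $r=d-g$, and suppose*

$$\alpha\,(d/r)^s\binom{s+g/2}{s}\le1.\tag{4}$$

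*For each $r$-dimensional linear subspace $\mathcal S$ there is a data law containing the standard Gaussian on $\mathcal S$ with weight at least $\alpha$, such that the following holds. If $\mathcal S$ is uniformly random and the answers are adversarial, an algorithm making $Q$ queries returns a finite list containing a proper affine subspace $W\supseteq\mathcal S$ with probability at most*

$$Q\tau^{-2}\big(8s/(d-1)\big)^{2s}.$$

**Proof:** For $u$ uniform on the unit sphere, $t=\operatorname{dist}(u,\mathcal S)^2$ has law $\mathrm{Beta}(g/2,r/2)$. Gauss–Radau quadrature gives a law $\nu$ on $[0,1]$ with the same moments up to degree $2s$ and an atom at zero. By the Jacobi kernel formula (Szegő, 1975, Eq. 4.5.3),

$$\nu(\{0\})^{-1}=\binom{s+g/2}{s}\prod_{j=0}^{s-1}\frac{d/2+j}{r/2+j}\le\frac1\alpha.$$

Let $\pi_{\mathcal S}$ be the law of $u=\sqrt t\,u_1+\sqrt{1-t}\,u_2$. Here $t\sim\nu$, the vectors $u_1,u_2$ are uniform on the unit spheres of $\mathcal S^\perp$ and $\mathcal S$, and all three are independent. Averaging a polynomial of degree at most $4s$ over $u_1,u_2$ gives a polynomial of degree at most $2s$ in $t$. Hence $\pi_{\mathcal S}$ agrees with the uniform law on all such polynomials.

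A data point is $u$ times an independent $\chi_r$ radius. When $t=0$, it is standard Gaussian on $\mathcal S$.

After averaging over the radius, a query is a function $f$ on the sphere with $|f|\le1$. Write $f=\sum_kf_k$ in spherical harmonics. Rotation invariance and the addition formula give

$$\mathbb E_{\mathcal S}\big(\mathbb E_{\pi_{\mathcal S}}f-f_0\big)^2=\sum_{k\ge1}\beta_k\|f_k\|_2^2,\qquad\beta_k=\mathbb E\,P_k(u^\top u').$$

Here $u,u'$ are independent draws from $\pi_{\mathcal S}$, and $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$.

For $1\le k\le4s$ we have $\beta_k=0$. For larger $k$ we use Laplace's formula $P_k(c)=\mathbb E_\xi(c+i\xi\sqrt{1-c^2})^k$, where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one, so $|P_k(c)|\le\mathbb E_\xi(c^2+\xi^2)^{2s}$.

This bound has degree $4s$ in $c$, so its mean may be computed with $u$ uniform. Both $\mathbb E c^{4s}$ and $\mathbb E\xi^{4s}$ are then at most $(4s/(d-1))^{2s}$. Minkowski's inequality gives $\beta_k\le(8s/(d-1))^{2s}$.

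Answer every query by $f_0$. By Chebyshev's inequality, all answers are valid except with the stated probability. The resulting output is independent of $\mathcal S$, and a fixed proper affine subspace contains $\mathcal S$ with probability zero. ■

Condition (4) holds for $s=\lfloor\log(1/\alpha)/\log(g+2)\rfloor$. For $1/\alpha\le d^{O(1)}$ and $g$ in the range of Theorem 2, the exponent needed by Theorem 1 therefore matches this bound up to a constant factor. For fixed $g$ and large $d$, (4) allows $s$ of order $\alpha^{-2/g}$, so a growing gap is necessary for quasi-polynomial query cost. These conclusions concern statistical query algorithms in the presence of outliers. Our own algorithm also uses individual samples.

## 4 TECHNICAL DETAILS REGARDING THEOREM 1

Let $m$ be the power of two in $[\ell,2\ell)$, and set

$$L=2m,\quad\kappa=\frac1{64A^8},\quad\eta=\frac\kappa{3\ell},\quad\epsilon=\frac\eta{72\lambda},$$

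$$\theta=(4/\alpha)^{1/\ell},\quad M=\frac{16\theta}{\eta^2},\quad\Lambda=\frac{16\psi M}{\epsilon^2}.\tag{5}$$

Thus $\Lambda=O(\psi\lambda^6\alpha^{-1/\ell})$.

Work in the whitened coordinates of a set $T$. For a polynomial $p$ of degree at most $L$, define

$$\Phi\triangleq\big(\Lambda^{j/2}\nabla^jp\big)_{j=0}^L,\qquad\mathcal E_p\triangleq\sum_{j=1}^L\Lambda^j\|\nabla^jp\|_F^2,\qquad H\triangleq\sum_a\nabla\Phi_a\nabla\Phi_a^\top,\tag{6}$$

where $a$ runs over the scalar entries of $\Phi$. These are functions of $x$, and they satisfy $\|\Phi\|^2=p^2+\mathcal E_p$ and $\operatorname{tr}H=\mathcal E_p/\Lambda$.

We call $T$ *certified* if

$$\operatorname{Var}_Tp\le\mathbb E_T\mathcal E_p\quad\text{for every }p\text{ of degree at most }L.\tag{7}$$

This compares two quadratic forms in at most $(d+1)^L$ variables. Symmetric Gaussian elimination either verifies it or finds a violating $p$.

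**Splitting.** A set $T$ is a leaf if it is certified or has fewer than $\alpha n/2$ points. Otherwise take $p$ with $\mathbb E_Tp=0$ and $\mathbb E_Tp^2>\mathbb E_T\mathcal E_p$, and put

$$F_1\triangleq2p|p|,\qquad F_2\triangleq\mathcal E_p.$$

Draw $(i,t)$ uniformly, with respect to length, from the disjoint union of the two intervals $[\min_TF_i,\max_TF_i)$. Divide $T$ into $\{F_i\le t\}$ and $\{F_i>t\}$. Then whiten and split each part in turn. Both parts are nonempty, so the resulting tree has fewer than $n$ internal nodes.

**Trials.** A trial starts with $T$ equal to the whole data set and runs $\ell$ rounds of the following steps. It is abandoned if a step is undefined.

1. Build the splitting tree of $T$. Record its certified leaves with at least $\alpha n/2$ points.
2. Draw three independent uniform data points $x,x',y$. Let $N$ be the node whose split separates $x$ from $x'$.
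3. Using the coordinates and polynomial of $N$, write $H(y)$ as a sum of at most $d$ positive semidefinite rank-one terms. Choose one uniformly, and let $v$ be its unit direction.
4. Replace $T$ by $\{x\in N:|v^\top x|\ge\sqrt\theta\}$.

**Output.** Run $(d/\alpha)^{C_0\ell}$ independent trials. The recorded leaves form the list in the second part of the theorem. For the first part, repeatedly select a recorded leaf having at least $\alpha n/4$ points outside the previously selected leaves, until none remains. Return the affine hulls of the selected leaves.

**Proof of Theorem 1:** The operation count and the list sizes follow from the description. We first record some properties of $G$ and show that certified sets have light tails. We then show that some recorded leaf contains almost all of $G$, and deduce both conclusions.

*Step 1: the inlier sample.* Let $r=\dim\mathcal S$. Except with probability $\alpha^2/(2d)$, every $r+1$ points of $G$ affinely span $\mathcal S$, and

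$$\tfrac12\mathbb E_Df^2\le\mathbb E_Gf^2\le2\mathbb E_Df^2\qquad(\deg f\le2L),\tag{8}$$

$$\Pr\nolimits_G\big(|v^\top x-t|\le a\sigma_v\big)\le2a+\eta/2\qquad(\sigma_v>0,\ a\ge0,\ t\in\mathbb R).\tag{9}$$

The spanning property holds almost surely by (R3). For (8), take an orthonormal basis in $L^2(D)$ of the polynomials of degree at most $2L$. By (R2), the expected squared Frobenius distance between its empirical Gram matrix and $I$ is at most $(d+1)^{4L}A^{8L}/|G|$, and Markov's inequality applies. Inequality (9) follows from (R3) and the Vapnik–Chervonenkis theorem, since slabs have VC dimension $O(d)$.

Fix data with these properties. From now on, probabilities refer only to the algorithm.

Combining (8) with (R1) gives

$$\operatorname{Var}_Gf\le4\psi\,\mathbb E_G[\nabla f^\top\Sigma\nabla f]\qquad(\deg f\le L).\tag{10}$$

Combining it with (R2) and Minkowski's inequality gives

$$\mathbb E_GF^2\le8A^{4j}(\mathbb E_GF)^2\tag{11}$$

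whenever $F$ is a sum of squares of polynomials of degree at most $j\le L$. All these statements remain valid in any affine coordinates on a subspace containing $\mathcal S$.

The *loss* of a set $N$ is $|G\setminus N|/|G|$. Call $N$ *heavy* if its loss is at most $\kappa$. A heavy set has at least $\alpha n/2$ points, and its affine hull contains $\mathcal S$. In its whitened coordinates,

$$\|\Sigma\|_{\mathrm{op}}\le128/\alpha.\tag{12}$$

Indeed, for a unit vector $v$ with $\sigma_v>0$, (9) shows that at least half of $G$ lies in $N$ and has $|v^\top x|>\sigma_v/8$. Hence $1=\mathbb E_N(v^\top x)^2\ge\alpha\sigma_v^2/128$.

*Step 2: certified sets have light tails.* Let $T$ be certified. Write $\|\cdot\|_k$ for the $L^k$ norm under $\mathbb E_T$, and put $h=L\sqrt\Lambda$. We claim that

$$\|x^\top Qx-\operatorname{tr}Q+b^\top x\|_{2m}\le B\triangleq100m^2h^2\tag{13}$$

for all symmetric $Q$ and vectors $b$ with $\|Q\|_F^2+\|b\|^2\le1$. The argument is the standard moment doubling for Poincaré inequalities.

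Let $q$ be any quadratic with leading part $x^\top Qx$, and put $\zeta=h\|\nabla q\|+h^2\|Q\|_F$. For $k\le m$, Taylor expansion bounds $\|\nabla^jq^k\|_F/j!$ by the coefficient of $t^j$ in $(|q|+t\|\nabla q\|+t^2\|Q\|_F)^k$. Since $j!\le L^j$, it follows that

$$\sqrt{\mathcal E_{q^k}}\le(|q|+\zeta)^k-|q|^k.$$

Expanding the right side and applying Hölder's inequality turns (7) into

$$\|q\|_{2k}^{2k}-(\mathbb E_Tq^k)^2\le\Big[(\|q\|_{2k}+\|\zeta\|_{2k})^k-\|q\|_{2k}^k\Big]^2.$$

If $\|q\|_{2k}\ge4k\|\zeta\|_{2k}$, the right side is at most $(e^{1/4}-1)^2\|q\|_{2k}^{2k}$. In that case $\|q\|_{2k}^{2k}\le1.1(\mathbb E_Tq^k)^2$. Iterating over $k=1,2,4,\dots,m$ gives

$$\|q\|_{2m}\le1.1\max\big(|\mathbb E_Tq|,\ 4m\|\zeta\|_{2m}\big).\tag{14}$$

First apply (14) to $q=\|Qx\|^2$ with $\|Q\|_F\le1$. Here $\mathbb E_Tq\le1$ and $\zeta\le2h\sqrt q+h^2$. The number $w=\|q\|_{2m}^{1/2}$ therefore satisfies

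$$w^2\le\max\big(1.1,\ 4.4m(2hw+h^2)\big),$$

which forces $w\le10mh$.

The quadratic in (13) has mean zero, and for it $\|\zeta\|_{2m}\le h(2w+1)+h^2\le22mh^2$. A second application of (14) proves (13).

*Step 3: the loss from one split.* Call a heavy internal node $N$ *smooth* if

$$\mathbb E_G\operatorname{tr}(\Sigma H)\le2M\,\mathbb E_G\operatorname{tr}H,\tag{15}$$

and *rough* otherwise.

At a heavy internal node, let $c_i$ be a median of $F_i$ over $G\cap N$. After the split $(i,t)$, we follow the child $N'$ on the same side of $t$ as $c_i$. This child keeps at least half of $G\cap N$. Put

$$u_N=\frac{|(G\cap N)\setminus N'|}{|G|},\qquad\delta_N=\frac{|N\setminus N'|}{|N|}.$$

We claim that at a smooth node, with expectations over the split,

$$\mathbb E\,u_N\le18\epsilon\,\mathbb E\,\delta_N.\tag{16}$$

Let $\bar\Phi=\mathbb E_G\Phi$. Summing (10) over the entries of $\Phi$ and using (15) gives

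$$\mathbb E_G\|\Phi-\bar\Phi\|^2\le\frac{8\psi M}\Lambda\,\mathbb E_G\mathcal E_p\le\frac{\epsilon^2}2\,\mathbb E_G\|\Phi\|^2.$$

Hence $\mathbb E_G\|\Phi-\bar\Phi\|^2\le\epsilon^2\|\bar\Phi\|^2$.

Set $\bar p=\mathbb E_Gp$, $\bar F_1=2\bar p|\bar p|$ and $\bar F_2=\|\bar\Phi\|^2-\bar p^2$. At every point,

$$\sum_i|F_i-\bar F_i|\le3\|\Phi-\bar\Phi\|\big(2\|\bar\Phi\|+\|\Phi-\bar\Phi\|\big).$$

Consequently

$$\sum_i\mathbb E_G|F_i-\bar F_i|\le9\epsilon\|\bar\Phi\|^2.\tag{17}$$

Over the whole node, the same quantity is much larger. Since $2\big|a|a|-b|b|\big|\ge(a-b)^2$ for real $a,b$, the choice of $p$ gives

$$\mathbb E_N|F_1-\bar F_1|\ge\mathbb E_Np^2+\bar p^2,\qquad\mathbb E_N|F_2-\bar F_2|\ge\bar F_2-\mathbb E_Np^2.$$

These lower bounds sum to $\|\bar\Phi\|^2$.

For each $i$, at least a quarter of $G$ has $|F_i-\bar F_i|\ge|c_i-\bar F_i|$. By (17), $\sum_i|c_i-\bar F_i|\le36\epsilon\|\bar\Phi\|^2\le\|\bar\Phi\|^2/2$.

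Let $Z$ be the total length of the two intervals from which the split is drawn. A point $x$ is dropped exactly when $t$ falls between $F_i(x)$ and $c_i$. Therefore

$$Z\,\mathbb E\,\delta_N=\sum_i\mathbb E_N|F_i-c_i|\ge\tfrac12\|\bar\Phi\|^2.$$

A median minimizes the sum of absolute deviations, so (17) also gives

$$Z\,\mathbb E\,u_N=\frac1{|G|}\sum_i\sum_{x\in G\cap N}|F_i(x)-c_i|\le9\epsilon\|\bar\Phi\|^2.$$

This proves (16).

Now follow these children from a heavy root for as long as the nodes remain heavy. We have $\delta_N\le\log(|N|/|N'|)$, and the last $\delta_N$ is at most one. Thus $\sum\delta_N\le\log(2/\alpha)+1\le2\lambda$.

Whether a node is smooth is determined before its split is drawn. Summing (16) conditionally along the path, the expected total of $u_N$ over smooth nodes is at most $36\epsilon\lambda=\eta/2$. Hence

$$\Pr\Big(\sum_{N\text{ smooth}}u_N\le\eta\Big)\ge\frac12.\tag{18}$$

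*Step 4: a rough node reveals a direction of large variance.* Let $N$ be rough, and define

$$Y=\{y\in G:\operatorname{tr}(\Sigma H(y))>M\operatorname{tr}H(y)\}.$$

The failure of (15) and the bound (12) give

$$\mathbb E_G[\mathbf 1_Y\operatorname{tr}H]\ge\frac{\alpha M}{128}\,\mathbb E_G\operatorname{tr}H\ge\alpha\,\mathbb E_G\operatorname{tr}H>0.$$

Since $\operatorname{tr}H$ is a sum of squares, Cauchy–Schwarz and (11) imply $|Y|/|G|\ge\alpha^2/(8A^{4L})$.

For each $y\in Y$, at least one rank-one term of $H(y)$ has a direction with $v^\top\Sigma v>M$. If a round picks the node $N$, it therefore picks such a direction with probability at least

$$\frac{\alpha^3}{8dA^{4L}}.\tag{19}$$

For such a $v$, (9) shows that the replacement of $T$ adds at most $2\sqrt{\theta/M}+\eta/2=\eta$ to the loss of $N$. Since $\mathbb E_N(v^\top x)^2=1$, the new set has at most $|N|/\theta$ points.

*Step 5: a heavy certified leaf is recorded.* Suppose a round starts with loss at most $3j\eta$, where $0\le j<\ell$, and that the event in (18) holds.

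Follow the path of Step 3. Stop at a leaf, or just after the split at which the total of $u_N$ over rough nodes first exceeds $\eta$. Until that total exceeds $\eta$, every node reached has loss at most $(3j+2)\eta<\kappa$ and so is heavy.

If the total never exceeds $\eta$, the path ends at a heavy leaf. This leaf has at least $\alpha n/2$ points, so it is certified and recorded.

Otherwise, more than $\eta|G|$ inliers were dropped at rough nodes, while at least $|G|/4$ inliers remain after the last split. Any pair with one point of each kind is separated at a rough node of loss at most $(3j+2)\eta$. The round draws such a pair with probability at least $\eta\alpha^2/4$. Given this, with probability at least (19), the next round starts with loss at most $3(j+1)\eta$ and with at most a fraction $1/\theta$ of the previous points.

One of these two favorable outcomes thus occurs with conditional probability at least

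$$\omega\triangleq\frac{\eta\alpha^5}{64dA^{4L}}\ge\frac{\alpha^{O(1)}}d,$$

where we used $L<4\lambda$ and $\alpha\le1/2$.

The second outcome cannot occur in all $\ell$ rounds. If it did, we would have a heavy set with at most $n/\theta^\ell=\alpha n/4$ points. A trial therefore records a heavy certified leaf with probability at least $\omega^\ell$. For large $C_0$, some trial does so except with probability $\alpha^2/(2d)$. Call this leaf $T^*$.

*Step 6: the two conclusions.* When the selection of leaves ends, fewer than $\alpha n/4$ points of $T^*$ are uncovered. The selected leaves therefore cover at least $\alpha n/4$ inliers. There are at most $4/\alpha$ of these leaves, so one of them, $T$, contains at least $\alpha^2n/16>d$ inliers. Thus $W=\operatorname{aff}T$ contains $\mathcal S$.

Suppose $\Delta=\dim W-r$ is positive. In the whitened coordinates of $T$, let $P$ be the orthogonal projector onto the $\Delta$ directions normal to $\mathcal S$. On $\mathcal S$, the vector $Px$ equals a constant $c$. The quadratic

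$$q(x)=\frac{\|Px\|^2-\Delta-2c^\top x}{2\sqrt{\Delta+\|c\|^2}}$$

has the form required in (13). On $\mathcal S$ it equals $-\frac12\sqrt{\Delta+\|c\|^2}$. Since $T$ is certified,

$$\frac{\alpha^2}{16}\Big(\frac{\sqrt\Delta}2\Big)^{2m}\le B^{2m}.$$

We have $B=400m^4\Lambda=O(\psi\lambda^{10}\alpha^{-1/\ell})$. Hence $\sqrt\Delta\le2B(4/\alpha)^{1/m}\le\rho$, which proves the first part.

For the second part, use the whitened coordinates of $T^*$, and let $q$ be any quadratic as in (13). By (11) and the Paley–Zygmund inequality, at least a fraction $1/(32A^8)=2\kappa$ of $G$ satisfies

$$q^2\ge\tfrac12\mathbb E_Gq^2\ge\tfrac14(\mathbb E_Dq)^2,$$

where the second inequality uses (8). Since $T^*$ is heavy, at least a fraction $\kappa\alpha$ of its points satisfy this too. Then (13) gives

$$|\mathbb E_Dq|\le B'\triangleq2B(\kappa\alpha)^{-1/(2m)}.$$

Let $\mu$ be the mean of $D$. Taking $b=0$ and maximizing over $Q$ yields $\|\Sigma+\mu\mu^\top-I\|_F\le B'$. As $\Sigma\succeq0$, this implies $\|\mu\|^2\le B'+1$. Therefore $\|\Sigma-I\|_F\le2B'+1\le\rho$.

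In outline, the data are repeatedly measured against the covariance of the points currently selected. As long as those points span many more dimensions than the cluster, a low-degree polynomial supplies a cut. Either the cuts spare the cluster, or their derivatives expose a direction in which the cluster is much wider than the selected set. Discarding a slab across that direction then multiplies the cluster's share by nearly $\theta$, which can happen fewer than $\ell$ times. Every estimate is made in whitened coordinates, which is why the original angles and correlations never appear. ■

## References

P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari, and D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438, 2024.

A. Bakshi and P. K. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. In *SODA*, 2021.

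A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. In *FOCS*, 2019.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8(3), 2001.

P. Chandra, A. Garg, N. Kayal, K. Mittal, and T. Sinha. Learning arithmetic formulas in the presence of noise: A general framework and applications to unsupervised learning. In *ITCS*, 2024.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

I. Diakonikolas, D. M. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *STOC*, 2018.

I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart. Statistical query lower bounds for list-decodable linear regression. In *NeurIPS*, 2021.

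I. Diakonikolas, D. M. Kane, J. C. H. Lee, A. Pensia, and T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. In *NeurIPS*, 2023.

E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(11), 2013.

M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. In *STOC*, 2018.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

P. K. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30(3), 2007.

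P. Raghavendra and M. Yau. List decodable subspace recovery. In *COLT*, 2020.

M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *The Annals of Statistics*, 40(4), 2012.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(12), 2005.

B. Xin, Y. Wang, W. Gao, and D. Wipf. Data-dependent sparsity for subspace clustering, with supplementary file. In *UAI*, 2017.

Y. Yang, J. Feng, N. Jojic, J. Yang, and T. Huang. $\ell_0$-sparse subspace clustering. In *ECCV*, 2016.
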